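\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Null}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mse}{\operatorname{MSE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nf}[1]{\|#1\|_F}
\newcommand{\nop}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\hT}{\widehat{\Theta}}
\newcommand{\hW}{\widehat{W}}

\title{\bf Lasso and Low-Degree Lower Bounds for Incomplete Matrix Regression with Row and Column Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incomplete matrix regression gives each column of a partially observed matrix its own sparse regression on row covariates, and each row its own sparse regression on column covariates. With orthogonal covariates, soft-thresholding solves either regression alone at the fast sparse rate. We show that their sum behaves differently. We consider $n\times n$ matrices, bounded orthogonal covariates, bounded effects, Gaussian noise of fixed variance, and known sampling probabilities bounded away from zero. With $n^{1+o(1)}$ nonzero coefficients, exhaustive search has mean squared error at most $n^{-1+o(1)}$. We give an explicit example, with order $\sqrt n$ covariates and one nonzero coefficient per row and column, on which least squares with Lasso and nuclear-norm penalties has error of order at least $n^{-1/2}$ under every tuning. Our main result extends this barrier to all estimators of a given polylogarithmic degree in the covariates, however they depend on the responses. With $n/2$ covariates of mean square $1/\operatorname{polylog}(n)$ on each side, and $n\operatorname{polylog}(n)$ nonzero coefficients, their worst-case risk is at least $n^{-1/2-o(1)}$. A Lasso attains this exponent, and it attains the fast rate when there are fewer nonzero coefficients by a polylogarithmic factor. The proof shows that sparse random rotations can hide, from low-degree polynomials, the fact that two Haar orthogonal matrices are almost equal.
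\end{abstract}

\section{Introduction}\label{sec:intro}

A partially observed matrix often comes with information about both its rows and its columns. In a table of ratings, each movie may appeal to a few demographic groups, and each user may favor a few genres. \citet{FLO} model such data by a target matrix $\Theta=X\beta+\Gamma Z+M$, where $X$ and $Z$ hold the row and column covariates, $\beta$ and $\Gamma$ are sparse, and $M$ has low rank. Their method, Incomplete Matrix Regression (\texttt{IMR}), orthonormalizes $X$ and $Z$, so that each coefficient matrix is updated by one soft-thresholding step.

The noise enters their error bounds for $\beta$ and $\Gamma$ at the slow rate of the Lasso. For an $n\times n$ matrix with about one nonzero coefficient per row and column, it contributes about $n^{-1/2}$ to the mean squared error of $X\beta$ and $\Gamma Z$. Counting parameters suggests the fast rate $n^{-1}$. Since slow rates are usually blamed on collinear covariates, one might expect the loss to disappear when $X$ and $Z$ are exactly orthogonal. \citet{FLO} leave both tighter upper bounds and lower bounds as open problems.

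In this article, we show that orthogonality of $X$ and of $Z$ does not remove the loss. We take Gaussian noise of fixed variance and sampling probabilities bounded away from zero, and we make three contributions. First, we construct an example with order $\sqrt n$ covariates on which the convex \texttt{IMR} objective gives error of order at least $n^{-1/2}$, even if it is tuned by an oracle. Second, with $n/2$ covariates on each side, we prove a lower bound of $n^{-1/2-o(1)}$ for all estimators of polylogarithmic degree in the covariates. This is our main result. It allows polylogarithmic factors in the sparsity and in the scale of the covariates, and up to such factors both the rate and the sparsity at which it appears are sharp. Third, in the same setting, we show that any algorithm that improves on this bound by a factor of two solves a testing problem that low-degree polynomials cannot solve. The true low-rank component is zero in all our examples, so the difficulty comes from using both kinds of covariates at once.

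Section~\ref{sec:results} describes the model, reviews earlier work, and states the results. Section~\ref{sec:disc} discusses what remains open. The lower bounds are proved in Appendices~\ref{app:A}--\ref{app:C}.

\section{Main Results and Related Work}\label{sec:results}

\textbf{Notation.} For a matrix $A$, we write $\nf{A}$, $\nop{A}$ and $\|A\|_*$ for the Frobenius, operator and nuclear norms. The norms $\|A\|_1$ and $\|A\|_\infty$ are entrywise, and $\|A\|_0$ counts nonzero entries. The trace inner product is $\ip{\cdot}{\cdot}$, the entrywise and Kronecker products are $\circ$ and $\otimes$, and $A^\dagger$ is the conjugate transpose. The vector of $b$ ones is $\one_b$, and $O(p)$ is the orthogonal group. A Hadamard matrix is a square $\pm1$ matrix with orthogonal rows. Limits are taken as $n\to\infty$. The letter $C$ denotes absolute constants, while the constants in $\lesssim$ and $\asymp$ may depend on the quantities $\sigma$ and $\pi_{\min}$ below.

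\subsection{The Model}

We observe covariates $X\in\mathbb R^{n\times p}$ and $Z\in\mathbb R^{p\times n}$ with $p<n$, a mask $\Omega\in\{0,1\}^{n\times n}$, and
\begin{equation}\label{eq:model}
Y=\Omega\circ(\Theta^*+E),\qquad \Theta^*=X\beta^*+\Gamma^*Z .
\end{equation}

\begin{assumption}\label{ass:noise}
The entries of $E$ are $N(0,\sigma^2)$, and $\Omega_{ij}$ is Bernoulli$(\pi_{ij})$ with known $\pi_{ij}\ge\pi_{\min}$. These variables are independent of one another and of $(X,Z,\beta^*,\Gamma^*)$. The constants $\sigma>0$ and $\pi_{\min}>0$ do not depend on $n$.
\end{assumption}

For $s\ge1$ and $0<\kappa\le1$, let $\cC(s,\kappa)$ be the set of tuples $(X,Z,\beta^*,\Gamma^*)$ such that
\[
X^\top X=ZZ^\top=\kappa nI_p,\qquad \|\beta^*\|_0+\|\Gamma^*\|_0\le s,\qquad \nf{\beta^*}^2\le n,\qquad \nf{\Gamma^*}^2\le n,
\]
and all entries of $X$, $Z$, $\beta^*$, $\Gamma^*$, $X\beta^*$ and $\Gamma^*Z$ lie in $[-1,1]$. For constant $\kappa$, these conditions imply Assumption~1 of \citet{FLO}.

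The pair $(\beta^*+KZ,\Gamma^*-XK)$ gives the same target for every $K\in\mathbb R^{p\times p}$. So that our lower bounds do not rest on this ambiguity, we measure only the error in the target,
\[
\mse(\hT)=n^{-2}\nf{\hT-\Theta^*}^2 .
\]
The convex \texttt{IMR} estimator is $\hT=X\widehat\beta+\widehat\Gamma Z+\widehat M$, where $(\widehat\beta,\widehat\Gamma,\widehat M)$ minimizes
\begin{equation}\label{eq:imr}
\tfrac12\nf{\Omega\circ(Y-X\beta-\Gamma Z-M)}^2+\lambda_\beta\|\beta\|_1+\lambda_\Gamma\|\Gamma\|_1+\lambda_m\|M\|_* .
\end{equation}
This is the objective of \citet{FLO} with no intercepts, identity similarity matrices, and unrestricted rank. An infinite tuning parameter means that the corresponding component is fixed at zero.

\subsection{Related Work}

\citet{Robin} prove upper and minimax lower bounds for the separate components of a model with sparse main effects and a low-rank interaction. Our bounds are of a different kind: they concern the sum, in a regime where exhaustive search estimates it well.

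The Lasso is known to predict poorly for some designs. \citet{CP} give an example built from spikes and sinusoids, and \citet{DHL} and \citet{ZWJ17} construct designs on which no tuning beats the slow rate. Theorem~\ref{thm:lasso} uses the same mechanism, a near-cancellation among active regressors. What it adds is that the cancellation can occur between $X\beta^*$ and $\Gamma^*Z$ when $X$ and $Z$ are each bounded and orthogonal, and that the low-rank term does not repair it.

Worst-case hardness results such as those of \citet{ZWJ14} and \citet{Civril} require the algorithm to return a sparse vector. For unrestricted output, the closest results we know are those of \citet{BDT} and \citet{KKMR}. They give low-degree evidence that $k$-sparse regression needs about $k^2$ samples when the covariates are Gaussian with a hidden sparse direction of small variance. We take from them the idea of hiding a sparse near-dependence. Their designs do not occur in model~\eqref{eq:model}. Here the regressors form two exactly orthogonal systems, and the whole $n^2\times2pn$ design is determined by the $2pn$ entries of $X$ and $Z$. A different construction and analysis are needed.

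We use the low-degree framework of \citet{HS}; see \citet{KWB} for testing and \citet{SW} for estimation.

\begin{remark}
Several ideas in the proof of Theorem~\ref{thm:main} have precedents.
\begin{itemize}
\item \citet{BJRZ} prove low-degree lower bounds for a pair of graphs related by a hidden embedding. Our pair consists of orthogonal matrices, related by hidden sparse rotations.
\item Imitating Haar moments by means of random permutations and signs is familiar from the study of unitary designs; see, for example, \citet{MPSY}.
\item \citet{CGGV} derive estimation lower bounds from polynomial bases that are almost orthonormal under a planted law. We obtain a similar comparison from the level-$k$ inequality \citep[Chapter~9]{OD}, which \citet{EKLM} developed on compact Lie groups.
\end{itemize}
\end{remark}

\subsection{Upper Bounds on the Estimation Error}

The following benchmarks come from standard arguments \citep{BRT}. Let $\widetilde Y_{ij}=Y_{ij}/\pi_{ij}$. By \emph{the Lasso} we mean \eqref{eq:imr} with $\lambda_m=\infty$, applied to $\widetilde Y$ as a fully observed matrix. By \emph{exhaustive search} we mean the least-squares fit of $X\beta+\Gamma Z$ to $\widetilde Y$ subject to $\|\beta\|_0+\|\Gamma\|_0\le s$.

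\begin{proposition}\label{prop:upper}
Let Assumption~\ref{ass:noise} hold and let $(X,Z,\beta^*,\Gamma^*)\in\cC(s,\kappa)$. Set $\lambda_\beta=\lambda_\Gamma=\lambda=c_0\sqrt{\kappa n\log n}$, with $c_0=c_0(\sigma,\pi_{\min})$ large enough. With probability at least $1-1/n$:
\begin{enumerate}
\item[(i)] exhaustive search has $\mse\lesssim s\log n/n^2$;
\item[(ii)] the Lasso has $\mse\lesssim\sqrt{\kappa s\log n}\,/n$;
\item[(iii)] the Lasso has $\mse\lesssim s\log n/n^2$ if $s\le\kappa n/16$. The same holds for every $s$ if $\Gamma^*=0$ and $\Gamma$ is fixed at zero.
\end{enumerate}
\end{proposition}

\begin{proof}
The entries of $\xi=\widetilde Y-\Theta^*$ are independent, centered and sub-Gaussian, with a parameter depending only on $\sigma$ and $\pi_{\min}$. Write $\Delta=\hT-\Theta^*$. For exhaustive search, $\nf{\Delta}^2\le2\ip{\xi}{\Delta}$, and $\Delta$ lies in one of at most $(2n^2)^{2s}$ subspaces of dimension at most $2s$. A union bound over nets of their unit spheres gives (i).

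With probability at least $1-1/(2n)$, both $\|X^\top\xi\|_\infty$ and $\|\xi Z^\top\|_\infty$ are at most $\lambda/2$. Stack $(\beta^*,\Gamma^*)$ into a vector $w$ with support $S$, and let $w+v$ be the Lasso solution. Then
\[
\nf{\Delta}^2\le\lambda\|v\|_1+2\lambda(\|w\|_1-\|w+v\|_1)\le\lambda\min\{3\|w\|_1,\ 3\|v_S\|_1-\|v_{S^c}\|_1\}.
\]
Since $\|w\|_1\le\sqrt{2ns}$, this gives (ii). It also gives $\|v\|_1\le4\sqrt s\|v\|_2$ and $\nf{\Delta}^2\le3\lambda\sqrt s\|v\|_2$. Because $|\ip{X\beta}{\Gamma Z}|\le\|\beta\|_1\|\Gamma\|_1$ for all $\beta$ and $\Gamma$,
\[
\nf{\Delta}^2\ge\kappa n\|v\|_2^2-\tfrac12\|v\|_1^2\ge(\kappa n-8s)\|v\|_2^2 .
\]
If $\Gamma$ and $\Gamma^*$ are zero, then $\nf{\Delta}^2=\kappa n\|v\|_2^2$. In both cases of (iii), therefore, $\nf{\Delta}^2\le18\lambda^2s/(\kappa n)$.
\end{proof}

The condition $s\le\kappa n/16$ is the usual coherence threshold for two orthonormal systems \citep{DH}. It fails as soon as every column has an active covariate.

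\subsection{Lower Bounds on the Estimation Error}\label{sec:lower}

We begin with the estimator~\eqref{eq:imr}.

\begin{theorem}\label{thm:lasso}
Let Assumption~\ref{ass:noise} hold. Let $p$ be a power of $4$ with $4\le p\le\sqrt n/\sigma$, and let $n/p$ be an even integer. There is an explicit element of $\cC(2n,1/2)$, with one nonzero entry in each column of $\beta^*$ and each row of $\Gamma^*$, for which the following holds with probability tending to one. For all $(\lambda_\beta,\lambda_\Gamma,\lambda_m)\in[0,\infty]^3$ simultaneously, every minimizer of \eqref{eq:imr} satisfies
\[
\mse(\hT)\ge\frac{\pi_{\min}\,\sigma^2\,p}{1296\,n}.
\]
\end{theorem}

For $p\asymp\sqrt n$ this is of order $n^{-1/2}$, while exhaustive search has error $\lesssim\log n/n$. The bound covers cross-validation and every other data-driven tuning rule.

We now construct a random instance that is hard for a much larger class of estimators. Let $D\ge1$ be an integer and let $d$ be a power of $2$. Suppose that $d$ divides $p$, that $b=n/p$ is an integer, and that
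\begin{equation}\label{eq:regime}
\sqrt n\le p\le n/2,\qquad D^{40}/d\to0 .
\end{equation}
Set
\begin{equation}\label{eq:rho}
\kappa=\frac1{20(D+\log n)},\qquad
\rho=\min\Big\{\frac{\sigma\sqrt{\kappa p}}{n},\ \frac{\kappa\sigma^2p^2}{n^2}\Big\},\qquad
\alpha=\sqrt{\frac{\rho}{4\kappa}},\qquad a=\sqrt{\kappa p}.
\end{equation}
We check in Appendix~\ref{app:B} that $\alpha\le1/2$ for large $n$. Let $g=I_{p/d}\otimes d^{-1/2}H_d$, where $H_d$ is a $d\times d$ Hadamard matrix, and fix a skew-symmetric $J_0\in O(p)$. Draw four independent elements of $O(p)$:
\begin{itemize}
\item $W$, from Haar measure;
\item $J=OJ_0O^\top$, with $O$ drawn from Haar measure;
\item $B$ and $G$, each distributed as $\Pi_1g\Pi_2$, where $\Pi_1$ and $\Pi_2$ are independent uniform signed permutation matrices.
\end{itemize}
Each row and column of $B$ and $G$ has $d$ nonzero entries. Define the orthogonal matrices
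\[
P=W\big(\alpha I+\sqrt{1-\alpha^2}\,J\big),\quad Q=W\big(-\alpha I+\sqrt{1-\alpha^2}\,J\big),\quad U=PB^\top,\quad V=G^\top Q,
\]
and put
\begin{equation}\label{eq:instance}
X=aU\otimes\one_b,\qquad Z=aV\otimes\one_b^\top,\qquad\beta^*=B\otimes\one_b^\top,\qquad\Gamma^*=-G\otimes\one_b .
\end{equation}
Since $UB-GV=2\alpha W$, the two covariate effects nearly cancel:
\[
\Theta^*=2a\alpha\,W\otimes\one_b\one_b^\top,\qquad n^{-2}\nf{\Theta^*}^2=\rho .
\]
Thus $\rho$ is the error of the zero estimator. If $B$ and $G$ were drawn from Haar measure, then $X$, $Z$ and $\Theta^*$ would be independent, and the covariates would be useless. We show that sparse $B$ and $G$ have almost the same effect on low-degree polynomials.

Let $Y_1=\Theta^*+E$, so that $Y=\Omega\circ Y_1$. Let $Y_2$ be a replicate of $Y_1$ with independent noise, and write $\mathcal Y=(\Omega,Y_1,Y_2)$. Let $\Prob$ be the law just described. Let $\Null$ be the law under which $X$, $Z$ and $\mathcal Y$ have the same marginals but are independent. We say that a statistic has \emph{degree at most $D$} if it is a polynomial of total degree at most $D$ in the entries of $X$ and $Z$, with coefficients that are arbitrary measurable functions of the other data. An estimator is a function of $(X,Z,\Omega,Y)$, and it has degree at most $D$ if each of its entries does.

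\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:noise} and condition \eqref{eq:regime} hold. Let $\mathcal A$ be the event that the instance \eqref{eq:instance} belongs to $\cC(2dn,\kappa)$. Then $\Prob(\mathcal A)\to1$, and the following hold for large $n$, with $o(1)$ terms that do not depend on the estimator.
\begin{enumerate}
\item[(i)] Every estimator of degree at most $D$ satisfies
\[
\E_\Prob\big[\mse(\hT)\,1_{\mathcal A}\big]\ge(1-o(1))\rho .
\]
In particular, its maximum risk over $\cC(2dn,\kappa)$ is at least $(1-o(1))\rho$.
\item[(ii)] Every statistic $f(X,Z,\mathcal Y)\in L^2(\Null)$ of degree at most $D$ satisfies
\[
|\E_\Prob f-\E_\Null f|\le CD^5d^{-1/8}\sqrt{\operatorname{Var}_\Null f}.
\]
\item[(iii)] Any estimator $\hT$, polynomial or not, yields a test that rejects with probability $o(1)$ under $\Null$ and with probability at least $\Prob\{\mse(\hT)\le\rho/2\}-o(1)$ under $\Prob$. The test uses one call to $\hT$ and $O(n^2)$ further arithmetic operations.
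\end{enumerate}
\end{theorem}

\begin{remark}
Let $n$ be a power of $2$, let $p=n/2$, and let $D=\lceil\log^cn\rceil$ for any fixed $c\ge1$. Take $d$ to be the least power of $2$ above $D^{41}$, so that $s=2dn=n^{1+o(1)}$. Exhaustive search has error at most $n^{-1+o(1)}$ and the Lasso has error at most $n^{-1/2+o(1)}$, while $\rho=n^{-1/2-o(1)}$. The lower bound thus matches the Lasso up to polylogarithmic factors. By Proposition~\ref{prop:upper}(iii), the Lasso reaches the fast rate when $s$ is smaller by a polylogarithmic factor. For $p=n^\gamma$ and the same $D$ and $d$, we have $\rho=n^{\min(\gamma/2-1,\,2\gamma-2)-o(1)}$, so a polynomial gap from exhaustive search remains for every $\gamma\in(1/2,1)$.
\end{remark}

\section{Discussion}\label{sec:disc}

Conditions imposed on $X$ and $Z$ separately, even boundedness and exact orthogonality, do not give the estimator~\eqref{eq:imr} a fast rate. Parts (ii) and (iii) of Theorem~\ref{thm:main} are evidence that, with many covariates, no efficient estimator escapes this. They are not a proof for all polynomial-time algorithms, since low-degree predictions have exceptions \citep{ZSWB}. Our examples make $X$ and $Z$ dependent, so fast rates remain possible under a joint condition, such as a restricted eigenvalue condition on the combined design.

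Our results have several limits. Theorem~\ref{thm:lasso} does not cover a binding rank restriction, or binding entrywise constraints such as those in Theorem~1 of \citet{FLO}. Theorem~\ref{thm:main} takes $\kappa\to0$, polylogarithmically when $D$ is polylogarithmic, because Haar matrices must be rescaled to have bounded entries. We do not know whether constant $\kappa$ is possible there. That theorem matches the Lasso bound only when $s=n^{1+o(1)}$ and $p=n^{1-o(1)}$, and the best low-degree rate in other regimes remains open. Finally, we have not optimized the exponent $40$ or studied the case $\pi_{\min}\to0$.

\appendix

\section{Proof of Theorem~\ref{thm:lasso}}\label{app:A}

\textbf{The example.} Let $H$ and $F$ be the $p\times p$ Kronecker powers of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)^{\otimes2}$ and of $\one_4\one_4^\top-2I_4$, respectively. Both are Hadamard matrices. Rows of the first $4\times4$ matrix have an even number of minus signs and rows of the second have an odd number, so their inner products are $\pm2$. Hence all entries of $FH^\top$ are $\pm\sqrt p$.

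In this appendix, let $b=n/p$ and $\alpha=\sigma\sqrt{p/n}$, which is less than one for large $n$. Choose $u\in\{\pm1\}^b$ orthogonal to $\one_b$, and put
\begin{align*}
X&=2^{-1/2}\big(\sqrt{1-\alpha^2}\,H\otimes\one_b+\alpha F\otimes u\big), & \beta^*&=I_p\otimes\one_b^\top,\\
Z&=2^{-1/2}H\otimes\one_b^\top, & \Gamma^*&=-\sqrt{1-\alpha^2}\,I_p\otimes\one_b .
\end{align*}
This tuple belongs to $\cC(2n,1/2)$, and $\Theta^*=2^{-1/2}\alpha F\otimes u\one_b^\top$. With $L=\sigma\sqrt{np}$, direct multiplication gives $\nf{\Theta^*}^2=L^2/2$ and
\begin{equation}\label{eq:small}
\|X^\top\Theta^*\|_\infty=\frac{\sigma^2p}2\le\frac{\sigma\sqrt n}2,\qquad
\|\Theta^*Z^\top\|_\infty=\frac{\sigma\sqrt n}2,\qquad
\nop{\Theta^*}=\sigma\sqrt{n/2}.
\end{equation}

\textbf{The noise.} Let $\Pi_X$ and $\Pi_Z$ be the projections onto the column space of $X$ and the row space of $Z$. Let $\Pi$ be the projection onto the span of the columns of $X$ and $\Theta^*$. The map $\mathcal T(A)=A-(I-\Pi)A(I-\Pi_Z)$ is an orthogonal projection of rank at most $3np$. Moreover, $\Pi\Theta^*=\Theta^*\Pi_Z=\Theta^*$.

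Put $\xi=\Omega\circ E$ and $c=\sqrt{\pi_{\min}}/36$. The squared norm of a fixed rank-$k$ orthogonal projection of $\xi$ has mean in $[\pi_{\min}\sigma^2k,\sigma^2k]$ and variance at most $3\sigma^4k$. By Chebyshev's inequality, with probability tending to one,
\[
\nf{\Pi_X\xi}\ge18cL,\qquad\nf{\xi\Pi_Z}\ge18cL,\qquad\nf{\mathcal T(\xi)}\le2L,\qquad|\ip{\xi}{\Theta^*}|\le cL^2 .
\]
We work on this event, which does not involve the tuning parameters.

\textbf{Optimality conditions.} Take any tuning and any minimizer of \eqref{eq:imr}. Let $\Delta=\hT-\Theta^*$, let $R=\xi-\Omega\circ\Delta$ be the residual, and define
\[
\mathcal K=\{A:\ \|X^\top A\|_\infty\le\lambda_\beta,\ \|AZ^\top\|_\infty\le\lambda_\Gamma,\ \nop{A}\le\lambda_m\}.
\]
The subgradient conditions say that $R\in\mathcal K$ and that $\ip{R}{\hT}$ equals the penalty at the minimizer. By duality of norms,
\begin{equation}\label{eq:vi}
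\ip{A}{\hT}\le\ip{R}{\hT}\qquad\text{for all }A\in\mathcal K .
\end{equation}

Suppose that $\nf{\Delta}\le cL$. Then $\nf{\Pi_XR}\ge9cL$, so
\[
\lambda_\beta\ge\frac{\nf{X^\top R}}{\sqrt{np}}=\frac{\nf{\Pi_XR}}{\sqrt{2p}}\ge6c\sigma\sqrt n,\qquad
\lambda_m\ge\frac{\nf{\Pi_XR}}{\sqrt p}\ge9c\sigma\sqrt n .
\]
Likewise $\lambda_\Gamma\ge6c\sigma\sqrt n$. By \eqref{eq:small}, $12c\,\Theta^*\in\mathcal K$. The matrix $R-\mathcal T(R)$ has operator norm at most $\lambda_m$. Its columns are orthogonal to those of $X$ and $\Theta^*$, and its rows are orthogonal to those of $Z$ and $\Theta^*$. Hence $12c\,\Theta^*+R-\mathcal T(R)\in\mathcal K$, and \eqref{eq:vi} gives
\[
12c\ip{\Theta^*}{\hT}\le\ip{\mathcal T(R)}{\hT}=\ip{R}{\Theta^*}+\ip{\mathcal T(R)}{\Delta}\le2cL^2+(2+c)cL^2 .
\]
The left side is at least $12c(1/2-c)L^2$. Thus $6-12c\le4+c$, which is false because $c\le1/36$. Therefore $\nf{\Delta}>cL$, as claimed. \qed

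\section{Proof of Theorem~\ref{thm:main}}\label{app:B}

In this appendix and the next, $n$ is large. For $i=1,2$, sum $Y_i$ over each $b\times b$ block and divide by $b\sigma$. This gives the $p\times p$ matrices
\[
\bar Y_i=\theta W+N_i,\qquad\theta=2a\alpha b/\sigma,
\]
where $N_1$ and $N_2$ have independent standard normal entries. By \eqref{eq:rho}, we have $\theta^2=\rho n^2/(p\sigma^2)=\min\{n\sqrt{\kappa/p}/\sigma,\kappa p\}$, and $\kappa p\to\infty$ by \eqref{eq:regime}. Hence
\begin{equation}\label{eq:theta}
1\le\theta^2\le\kappa p=o(p),\qquad\alpha^2\theta^2=\frac{\rho^2n^2}{4\kappa p\sigma^2}\le\frac14 ,
\end{equation}
and in particular $\alpha\le1/2$. The mask and the deviations of $Y_1$ and $Y_2$ from their block means are independent of $(W,J,B,G,N_1,N_2)$, and we condition on them throughout. Define
\[
\cS_1=(\bar Y_1,\det W),\qquad\cS=(\bar Y_1,\bar Y_2,\det W).
\]
Unmarked expectations are under $\Prob$. We write $\E_0$ for integration over independent Haar matrices $U$ and $V$ with all other arguments held fixed, and $\|f\|_{(r)}=(\E_0|f|^r)^{1/r}$.

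The \emph{level} $|\tau|$ of an irreducible unitary representation $\tau$ of $O(p)$ is the least $k$ such that $\tau$ occurs in $(\mathbb C^p)^{\otimes k}$. We need four lemmas, which are proved in Appendix~\ref{app:C}.

\begin{lemma}\label{lem:hyper}
If $f(U,V)$ is a real polynomial of degree at most $k<p/2$ and $r\ge2$, then $\|f\|_{(r)}\le(r-1)^{2k}\|f\|_{(2)}$.
\end{lemma}

For a Haar matrix, the expectation in the next lemma would be zero.

\begin{lemma}\label{lem:sparse}
If $\tau$ has level $k$ with $1\le k\le\sqrt p$, then $\nf{\E\,\tau(B)}\le(k^2d^{-1/8})^k$.
\end{lemma}

The third lemma limits what the responses reveal about $W$, $P$ and $Q$.

\begin{lemma}\label{lem:post}
(i) The event $\mathcal G_1=\{\nop{\bar Y_1}\le4\sqrt p\}$ has probability at least $1-e^{-p/2}$. On this event, $\E[\ip{A}{\bar Y_2}^2\mid\cS_1]\le C\theta^4\nf{A}^2$ for every fixed matrix $A$.

(ii) Let $(P',Q')$ be a conditionally independent copy of $(P,Q)$ given $\cS$. For $1\le k\le\sqrt p$, both $\E|\ip{P}{P'}|^k$ and $\E|\ip{Q}{Q'}|^k$ are at most $(C\sqrt k)^k$.
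\end{lemma}

Together, these show that low-degree polynomials have almost the same first two moments given $\cS$ as they have under Haar measure.

\begin{lemma}\label{lem:key}
There is a function $\delta=\delta(\cS)\ge0$ with $(\E\delta^2)^{1/2}\le CD^5d^{-1/8}$ such that, for all real polynomials $f(U,V)$ of degree at most $2D$ simultaneously,
\[
\big|\E[f\mid\cS]-\E_0f\big|\le\delta\,\|f-\E_0f\|_{(2)},\qquad
\big|\E[f^2\mid\cS]-\E_0f^2\big|\le\delta\,\E_0f^2 .
\]
\end{lemma}

Because these bounds are simultaneous, the coefficients of $f$ may depend on $\cS$.

\subsection{Membership in the Class}

The conditions defining $\cC(2dn,\kappa)$ hold by construction, except for the entrywise bounds on $X$, $Z$, $X\beta^*$ and $\Gamma^*Z$. These require all entries of $U$, $V$, $P$ and $Q$ to be at most $1/a$ in absolute value. Each of the four matrices is Haar distributed, and a coordinate of a uniform unit vector in $\mathbb R^p$ exceeds $t$ in absolute value with probability at most $2e^{-pt^2/2}$. Therefore
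\begin{equation}\label{eq:bad}
\Prob(\mathcal A^c)\le8p^2e^{-1/(2\kappa)}\le8n^{-8}e^{-10D}.
\end{equation}

\subsection{Lower Bound for Estimation}

Given an estimator $\hT$, let $\hW$ be the matrix of its block means divided by $2a\alpha$. Block averaging is an orthogonal projection that fixes $\Theta^*$, so
\begin{equation}\label{eq:reduce}
\mse(\hT)\ge(\rho/p)\nf{\hW-W}^2 .
\end{equation}
Suppose that $\hT$ has degree at most $D$. Then the entries of $\hW$ are polynomials of degree at most $D$ in $(U,V)$, with coefficients depending on $\bar Y_1$. Put $\nu^2=\E_0\nf{\hW}^2$, which is a function of $\bar Y_1$. By Lemmas~\ref{lem:post} and~\ref{lem:key}, the bound \eqref{eq:bad}, and Markov's inequality, the event
\[
\mathcal G=\mathcal G_1\cap\big\{\E[\delta^2\mid\cS_1]\le1/4\big\}\cap\big\{\Prob(\mathcal A^c\mid\cS_1)\le e^{-10D}/n\big\}
\]
has probability $1-o(1)$. It is determined by $\cS_1$ and does not depend on $\hT$. We work on $\mathcal G$ and write $\E_1=\E[\,\cdot\mid\cS_1]$.

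First, applying the second bound of Lemma~\ref{lem:key} to each entry gives $\E_1\nf{\hW}^2\ge\nu^2/2$.

Second, $N_2$ is independent of $(\hW,\cS_1)$. The first bound of Lemma~\ref{lem:key}, followed by the Cauchy--Schwarz inequality and Lemma~\ref{lem:post}(i), gives
\begin{align*}
\theta\,\E_1\ip{\hW}{W}=\E_1\ip{\hW}{\bar Y_2}
&\le\E_1\Big[(1+\delta)\big(\E_0\ip{\hW}{\bar Y_2}^2\big)^{1/2}\Big]\\
&\le\tfrac32\big(\E_1\E_0\ip{\hW}{\bar Y_2}^2\big)^{1/2}\le C\theta^2\nu .
\end{align*}

Third, we bound the contribution of $\mathcal A^c$. The polynomial $f=\nf{\hW}^2$ has degree at most $2D$, and $\|f\|_{(2)}\le\sum_{i,j}\|\hW_{ij}\|_{(4)}^2\le81^D\nu^2$ by Lemma~\ref{lem:hyper}. Lemma~\ref{lem:key} gives $(\E_1f^2)^{1/2}\le2\cdot81^D\nu^2$. Since $\nf{W}^2=p$ and $81<e^5$,
\[
\E_1\big[\nf{\hW-W}^2\,1_{\mathcal A^c}\big]\le\frac{2p}n+4\cdot81^D\nu^2\,\frac{e^{-5D}}{\sqrt n}\le\frac{2p}n+\frac{\nu^2}4 .
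\]

Combining the three estimates and minimizing over $\nu$, we obtain
\[
\E_1\big[\nf{\hW-W}^2\,1_{\mathcal A}\big]\ge p-\frac{2p}n-C\theta\nu+\frac{\nu^2}4\ge p-\frac{2p}n-C^2\theta^2 .
\]
This is $(1-o(1))p$ by \eqref{eq:theta}. Integrating over $\mathcal G$ and using \eqref{eq:reduce} proves (i).

\subsection{Lower Bound for Testing and the Reduction}

Under $\Null$, the matrices $U$ and $V$ are independent Haar matrices, independent of $\mathcal Y$. Lemma~\ref{lem:key} and the Cauchy--Schwarz inequality give
\[
|\E_\Prob f-\E_\Null f|\le\E\big[\delta\,\|f-\E_0f\|_{(2)}\big]\le(\E\delta^2)^{1/2}\big(\E_\Null\operatorname{Var}_\Null(f\mid\mathcal Y)\big)^{1/2},
\]
which proves (ii).

For (iii), reject when $\hW\ne0$ and $\ip{\hW}{\bar Y_2}\ge\frac12\theta\sqrt p\,\nf{\hW}$. Under $\Null$, the matrix $\hW$ is conditionally independent of $\bar Y_2$ given $\cS_1$. By Lemma~\ref{lem:post}(i) and Markov's inequality, the test rejects with probability at most $C\theta^2/p+e^{-p/2}=o(1)$.

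Under $\Prob$, suppose that $\mse(\hT)\le\rho/2$. Then $\nf{\hW-W}^2\le p/2$ by \eqref{eq:reduce}, so $\hW\ne0$ and
\[
\ip{\hW}{W}\ge\tfrac12\big(\nf{\hW}^2+p/2\big)\ge\sqrt{p/2}\,\nf{\hW}.
\]
Given $(\hT,W)$, the variable $\ip{\hW}{N_2}/\nf{\hW}$ is standard normal. Since $\theta\sqrt p\to\infty$, the test rejects with conditional probability $1-o(1)$. \qed

\section{Proofs of Lemmas in Appendix~\ref{app:B}}\label{app:C}

We use the following consequences of the Bakry--\'Emery criterion \citep[Chapters~4 and~5]{BGL}. Let a probability measure on a compact connected Riemannian manifold have density proportional to $e^\phi$, where $\phi$ is smooth and $\operatorname{Ric}-\operatorname{Hess}\phi\succeq K>0$. Then every $\ell$-Lipschitz function $f$ satisfies
\begin{equation}\label{eq:BE}
\operatorname{Var}f\le\ell^2/K,\qquad(\E|f-\E f|^k)^{1/k}\le C\ell\sqrt{k/K}\quad(k\ge1).
\end{equation}
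If $\phi=0$ and $\mathcal L$ is the Laplacian, then $e^{t\mathcal L}$ is a contraction from $L^2$ to $L^r$ whenever $r-1\le e^{2Kt}$. With the Frobenius metric, each of the two components of $O(p)$ has $\operatorname{Ric}=(p-2)/4$ \citep[Appendix~F]{AGZ}.

We also note that a polynomial of degree less than $p$ has the same Haar mean on both components. Indeed, each monomial omits some row, and changing the sign of that row exchanges the components. The same applies to the four components of $O(p)^2$.

\subsection{Proof of Lemma~\ref{lem:hyper}}

Monomials of degree $k$ in $U$ are matrix coefficients of $U^{\otimes k}$. On these, $-\mathcal L$ acts through the Casimir operator of $(\mathbb C^p)^{\otimes k}$. Computed in the orthonormal basis $(e_ie_j^\top-e_je_i^\top)/\sqrt2$, $i<j$, of the Lie algebra, this operator is
\[
\frac{k(p-1)}2\,I+\sum_{1\le u<v\le k}\big(\mathsf F_{uv}-\mathsf C_{uv}^\dagger\mathsf C_{uv}\big),
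\]
where $\mathsf F_{uv}$ exchanges the tensor factors $u$ and $v$, and $\mathsf C_{uv}$ contracts them. Its eigenvalues are at most $k(p+k-2)/2\le k(p-2)$. Hence, on each component of $O(p)^2$, the polynomials of total degree at most $k$ form an invariant space on which $-\mathcal L$ has eigenvalues at most $k(p-2)$.

Take $t=2\log(r-1)/(p-2)$. On each component,
\[
\|f\|_{L^r}\le\|e^{-t\mathcal L}f\|_{L^2}\le(r-1)^{2k}\|f\|_{L^2}.
\]
Since $f^2$ has degree less than $p$, the last norm equals $\|f\|_{(2)}$ on all four components. Averaging the $r$th powers completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:sparse}}

Realize $\tau$ on an invariant subspace of $(\mathbb C^p)^{\otimes k}$. Every tensor in this subspace is traceless, meaning that all its contractions vanish. This is because a contraction is an intertwining map into $(\mathbb C^p)^{\otimes(k-2)}$, where $\tau$ does not occur.

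Let $\mathsf S=\E\,\Pi_1^{\otimes k}$ be the orthogonal projection onto the tensors invariant under signed permutations. It preserves the subspace, and $\E\,\tau(B)$ is the restriction of $\mathsf Sg^{\otimes k}\mathsf S$. If $k$ is odd, then $\mathsf S=0$, so assume that $k$ is even.

For a partition $\omega$ of $\{1,\dots,k\}$ with $|\omega|$ blocks, let $1_\omega$ be the indicator tensor of those index tuples in which two indices agree exactly when their positions share a block. The tensors $1_\omega$ for which all blocks have even size form an orthogonal basis of the range of $\mathsf S$. There are at most $(k/2)^k$ of them. It remains to bound $\|\mathsf Sg^{\otimes k}T\|$ for a traceless unit tensor $T=\sum_\omega t_\omega1_\omega$ in this range.

\textbf{The coefficients.} Put $w_\omega=p^{|\omega|/2}|t_\omega|$. Since $k^2\le p$, we have $\|1_\omega\|^2=p(p-1)\cdots(p-|\omega|+1)\ge p^{|\omega|}/2$, so $w_\omega\le\sqrt2$. If $\omega$ has a block of size two, then contracting $T$ over that block gives
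\[
(p-|\omega|+1)\,t_\omega+\sum_{\omega'}t_{\omega'}=0 ,
\]
where $\omega'$ runs over the $|\omega|-1$ partitions obtained by merging that block with another. Hence $w_\omega\le(k/\sqrt p)\max_{\omega'}w_{\omega'}$, with an empty maximum read as zero. Every even partition with more than $k/4$ blocks has a block of size two. By induction on $|\omega|$,
\begin{equation}\label{eq:coef}
w_\omega\le\sqrt2\,(k/\sqrt p)^{m_\omega},\qquad m_\omega=\max\{|\omega|-k/4,\,0\}\le k/4 .
\end{equation}

\textbf{The basis tensors.} Let $\Xi$ be a diagonal matrix of independent uniform signs, and let $R=g^\top\Xi g$. The orthogonal projection $\E\,\Xi^{\otimes k}$ dominates $\mathsf S$, so
\[
\|\mathsf Sg^{\otimes k}1_\omega\|^2\le\E\ip{1_\omega}{R^{\otimes k}1_\omega}
=\sum_{i,j}\E\prod_{F\in\omega}R_{i(F)j(F)}^{|F|},
\]
where $i$ and $j$ range over the injections from the blocks of $\omega$ to $\{1,\dots,p\}$. The matrix $R$ is block diagonal, with $pd$ entries in its diagonal blocks. Each such entry is an average of $d$ independent signs, so its $k$th moment is at most $(k/d)^{k/2}$. By H\"older's inequality, the sum is at most $(pd)^{|\omega|}(k/d)^{k/2}$. Using \eqref{eq:coef} and $d\le p$,
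\[
|t_\omega|\,\|\mathsf Sg^{\otimes k}1_\omega\|\le w_\omega k^{k/4}d^{|\omega|/2-k/4}
\le\sqrt2\,k^{k/4}d^{-k/8}\big(k\sqrt{d/p}\big)^{m_\omega}\le\sqrt2\,k^{k/2}d^{-k/8}.
\]

Summing over $\omega$ bounds the operator norm of $\E\,\tau(B)$. Its rank is at most $(k/2)^k$, so
\[
\nf{\E\,\tau(B)}\le(k/2)^{3k/2}\sqrt2\,k^{k/2}d^{-k/8}\le k^{2k}d^{-k/8}.
\]
\qed

\subsection{Proof of Lemma~\ref{lem:post}}

Consider an observation $\bar Y=\vartheta W+N$ with standard Gaussian noise and $\vartheta\in\{\theta,\sqrt2\,\theta\}$. By \eqref{eq:theta}, $\vartheta\le\sqrt p/40$. With probability at least $1-e^{-p/2}$ we have $\nop{N}\le3\sqrt p$, and hence $\nop{\bar Y}\le4\sqrt p$. Fix a value of $\bar Y$ satisfying the last bound, and fix $\det W$.

For $0\le t\le\vartheta$, let $\mu_t$ have density proportional to $e^{t\ip{\bar Y}{W}}$ on the corresponding component of $O(p)$. The posterior law of $W$ is $\mu_\vartheta$. Along a geodesic $x\mapsto We^{xA}$, with $A$ skew-symmetric, the second derivative of the log-density at $x=0$ is
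\[
t\ip{\bar Y}{WA^2}\le t\nop{\bar Y}\nf{A}^2\le(p/10)\nf{A}^2 .
\]
Thus \eqref{eq:BE} holds for every $\mu_t$ with $K=p/8$. For any matrix $A$,
\[
\frac{\mathrm d}{\mathrm dt}\,\E_{\mu_t}\ip{A}{W}=\operatorname{Cov}_{\mu_t}\big(\ip{A}{W},\ip{\bar Y}{W}\big)\le\frac8p\nf{A}\nf{\bar Y}\le32\nf{A}.
\]
The measure $\mu_0$ has mean zero. Hence the posterior mean $\bar W$ satisfies
\begin{equation}\label{eq:postmean}
\nf{\bar W}\le32\vartheta,\qquad\big(\E_{\mu_\vartheta}|\ip{A}{W-\bar W}|^k\big)^{1/k}\le C\sqrt{k/p}\,\nf{A}.
\end{equation}

\textbf{(i)} Apply \eqref{eq:postmean} with $\bar Y=\bar Y_1$. Since $\theta\ge1$,
\[
\E[\ip{A}{\bar Y_2}^2\mid\cS_1]=\nf{A}^2+\theta^2\,\E[\ip{A}{W}^2\mid\cS_1]\le C\theta^4\nf{A}^2 .
\]

\textbf{(ii)} The posterior given $\cS$ corresponds to $\bar Y=(\bar Y_1+\bar Y_2)/\sqrt2$ and $\vartheta=\sqrt2\,\theta$. Build $(P',Q')$ from a conditionally independent copy $(W',J')$ of $(W,J)$. We have
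\[
\ip{W}{W'}=\ip{W-\bar W}{W'}+\ip{\bar W}{W'-\bar W}+\nf{\bar W}^2 ,
\]
where $\nf{W'}$ and $\nf{\bar W}$ are at most $\sqrt p$. When $\nop{\bar Y}\le4\sqrt p$, we bound the three terms by \eqref{eq:postmean}. The complementary event contributes at most $p^ke^{-p/2}\le1$ to the $k$th moment. Therefore
\begin{equation}\label{eq:overlap}
\big(\E|\ip{W}{W'}|^k\big)^{1/k}\le C(\sqrt k+\theta^2).
\end{equation}

The matrix $\E J$ is skew-symmetric and commutes with $O(p)$, so it is zero. For fixed $A\in O(p)$, the quadratic function $O\mapsto\ip{OJ_0O^\top}{A}$ therefore has mean zero on each component. It is $2\sqrt p$-Lipschitz, so $(\E|\ip{J}{A}|^k)^{1/k}\le C\sqrt k$ by \eqref{eq:BE}. Now $J$ and $J'$ are independent of each other and of $(W,W')$, and
\[
\ip{P}{P'}=\sqrt{1-\alpha^2}\,\ip{J}{W^\top P'}+\alpha\sqrt{1-\alpha^2}\,\ip{J'}{W'^\top W}+\alpha^2\ip{W}{W'}.
\]
The first two terms have $L^k$ norm at most $C\sqrt k$. So does the third, by \eqref{eq:overlap} and $\alpha^2\theta^2\le1/4$. For $Q$, replace $\alpha$ by $-\alpha$. \qed

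\subsection{Proof of Lemma~\ref{lem:key}}

Let $\mathcal H_j$ be the span of the entries of $\tau(U)\otimes\tau'(V)$, over all pairs of irreducible representations with $|\tau|+|\tau'|=j$. By Schur orthogonality, these entries, multiplied by $(\dim\tau\dim\tau')^{1/2}$, are orthonormal under $\E_0$. By the definition of level, $\mathcal H_0\oplus\dots\oplus\mathcal H_k$ is the space of polynomial functions of degree at most $k$ on $O(p)^2$. In particular, the components of a real polynomial are real. Define
\[
\delta_j^2=\sum_{|\tau|+|\tau'|=j}\dim\tau\,\dim\tau'\,\big\|\E[\tau(U)\otimes\tau'(V)\mid\cS]\big\|_F^2 .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:deltaj}
|\E[h\mid\cS]|\le\delta_j\|h\|_{(2)}\qquad\text{for all }h\in\mathcal H_j .
\end{equation}

\textbf{The size of $\delta_j$.} Let $1\le j\le4D$, so that $j\le\sqrt p$ by \eqref{eq:regime}. Put $A_\tau=\E\,\tau(B)$ and $M_{\tau\tau'}=\E[\tau(P)\otimes\tau'(Q)\mid\cS]$. Since $B$ and $G$ are independent of each other and of $(P,Q,\cS)$,
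\[
\E[\tau(U)\otimes\tau'(V)\mid\cS]=(I\otimes A_{\tau'}^\dagger)\,M_{\tau\tau'}\,(A_\tau^\dagger\otimes I).
\]
The squared Frobenius norm of this matrix is
\begin{equation}\label{eq:trace}
\operatorname{tr}\big[M_{\tau\tau'}^\dagger\,(I\otimes A_{\tau'}A_{\tau'}^\dagger)\,M_{\tau\tau'}\,(A_\tau^\dagger A_\tau\otimes I)\big].
\end{equation}
For fixed $O_1,O_2\in O(p)$, consider the map
\[
(W,J,N_1,N_2)\mapsto(O_1WO_2,\ O_2^\top JO_2,\ O_1N_1O_2,\ O_1N_2O_2).
\]
It preserves the joint law, transforms $\cS$ bijectively, and sends $(P,Q)$ to $(O_1PO_2,O_1QO_2)$. Hence $M_{\tau\tau'}$ has the same law as
\[
\big(\tau(O_1)\otimes\tau'(O_1)\big)\,M_{\tau\tau'}\,\big(\tau(O_2)\otimes\tau'(O_2)\big).
\]
Substitute this into \eqref{eq:trace} and average over independent Haar matrices $O_1$ and $O_2$. By Schur's lemma, the average over $O_1$ replaces $A_{\tau'}A_{\tau'}^\dagger$ by $(\nf{A_{\tau'}}^2/\dim\tau')I$. The average over $O_2$ replaces $A_\tau^\dagger A_\tau$ by $(\nf{A_\tau}^2/\dim\tau)I$. The dimensions cancel, and we obtain the identity
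\[
\E\delta_j^2=\sum_{|\tau|+|\tau'|=j}\nf{A_\tau}^2\,\nf{A_{\tau'}}^2\ \E\nf{M_{\tau\tau'}}^2 .
\]
By Lemma~\ref{lem:sparse}, and because $A_\tau=1$ at level zero, $\nf{A_\tau}\nf{A_{\tau'}}\le(j^2d^{-1/8})^j$.

Fix $k+l=j$. In a suitable orthonormal basis, the matrices $M_{\tau\tau'}$ with $|\tau|=k$ and $|\tau'|=l$ are distinct diagonal blocks of $\E[P^{\otimes k}\otimes Q^{\otimes l}\mid\cS]$. By H\"older's inequality and Lemma~\ref{lem:post}(ii),
\[
\sum_{|\tau|=k,\ |\tau'|=l}\E\nf{M_{\tau\tau'}}^2\le\E\big\|\E[P^{\otimes k}\otimes Q^{\otimes l}\mid\cS]\big\|_F^2=\E\big[\ip{P}{P'}^k\ip{Q}{Q'}^l\big]\le(C\sqrt j)^j .
\]
Summing over the $j+1$ choices of $(k,l)$ gives
\begin{equation}\label{eq:decay}
(\E\delta_j^2)^{1/2}\le(Cj^3d^{-1/8})^j .
\end{equation}

\textbf{The two moment bounds.} Define
\[
\delta=81\sum_{j=1}^{4D}(4D)^{2j}\delta_j .
\]
By \eqref{eq:decay}, $(\E\delta^2)^{1/2}\le81\sum_{j\ge1}(CD^5d^{-1/8})^j$. The ratio of this geometric series tends to zero by \eqref{eq:regime}, which gives the stated bound on $\E\delta^2$. The first inequality of the lemma follows by applying \eqref{eq:deltaj} to the components of $f-\E_0f$.

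For the second, assume that $\|f\|_{(2)}=1$ and write $f^2=1+\sum_{j=1}^{4D}h_j$ with $h_j\in\mathcal H_j$. Let $r=4D$ and let $r'$ be its conjugate exponent. Interpolation between $L^1$ and $L^2$, followed by Lemma~\ref{lem:hyper}, gives
\[
\|f^2\|_{(r')}\le\|f^2\|_{(2)}^{2/r}=\|f\|_{(4)}^{1/D}\le(3^{4D})^{1/D}=81 .
\]
By H\"older's inequality and Lemma~\ref{lem:hyper} again,
\[
\|h_j\|_{(2)}^2=\E_0[f^2h_j]\le81\,\|h_j\|_{(r)}\le81\,(4D)^{2j}\|h_j\|_{(2)} .
\]
Thus $\|h_j\|_{(2)}\le81(4D)^{2j}$, and \eqref{eq:deltaj} gives $|\E[f^2\mid\cS]-1|\le\delta$. \qed

\end{document}
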